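# Optimal pathways between stationary points: energy barriers in the pure spherical $p$-spin model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the lowest energy barrier between two stationary points of the pure spherical $p$-spin model, $p\ge3$, with given overlap and given energies below the threshold. For $p=3$, Pacco, Biroli and Ros bounded this barrier using geodesics deformed along one direction. Their bounds exceed the threshold energy whenever both endpoints are minima. We construct paths whose barrier is an explicit number $\epsilon_\star$, which never exceeds the threshold and often lies strictly below it. Under an explicit condition we prove that no continuous path does better, so that $\epsilon_\star$ is the true barrier. At the energies used by those authors, the condition holds for all overlaps between $0.55$ and $0.70$. For all parameters, $\epsilon_\star$ is optimal among paths built from $o(N)$ gradients and Hessian–vector products.

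---

At low temperature, the time a glassy system needs to pass between two metastable states is governed by the lowest mountain pass between them. In mean-field models the stationary points can be counted very precisely [2]. Counting does not say which minima are joined by which saddles, and so the height of the pass between two *given* minima is much harder to obtain.

Pacco, Biroli and Ros [1] approached this problem in the spherical $3$-spin model. They computed the energy along the geodesic between two stationary points, and along deformations of it in one direction extracted from the Hessians at the endpoints. Their barriers fall below the threshold energy $\epsilon_{\rm th}$ only when one endpoint is a saddle. They left open both the existence of sub-threshold paths between the minima and the identification of the saddles that connect two given minima.

Other results bracket the barrier. Saddles of index one do not occur above the threshold [2], so Morse theory bounds all barriers by $\epsilon_{\rm th}+o(1)$, without providing a path; see [3] for a discussion of connectivity at this energy. Lower bounds come from the energy of the deepest saddles [2,4] and, within the replica method, from constrained potentials [5,6] and from the saddles around one minimum [7]. Optimal transition paths have been obtained for quadratic landscapes [8]. For $p\geq 3$ we know of no earlier matching upper and lower bounds on the barrier between two minima of prescribed energies and overlap.

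Here we let the path use all the directions transverse to its endpoints. This reduces the problem to a mountain pass in an explicit landscape on a two-dimensional disc. The main text gives the definitions and results, and the Appendices contain the proofs.

***The landscape and its pairs of stationary points.*** Fix $p\ge3$, and let $J$ be a standard Gaussian vector in the space $\mathrm{Sym}^p(\mathbb R^N)$ of symmetric tensors with the Frobenius inner product. The energy density is

$$\epsilon(x)=\frac{\langle J,x^{\otimes p}\rangle}{\sqrt{2N}},\qquad \mathbb E[\epsilon(x)\epsilon(y)]=\frac{\xi(x\cdot y)}{N},\qquad \xi(s)=\frac{s^p}{2},$$

and configurations are unit vectors. This is the normalization of [1], in which

$$\epsilon_{\rm th}=-\sqrt{2(p-1)/p}=-\int_0^1\sqrt{\xi''(s)}\,ds .$$

Fix $q\in[0,1)$, energies $\epsilon_0,\epsilon_1<\epsilon_{\rm th}$, and unit vectors $\sigma^0,\sigma^1$ with $\sigma^0\cdot\sigma^1=q$. Let $\mathbb P_c$ be the Gaussian law conditioned on

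$$\nabla\epsilon(\sigma^a)=p\,\epsilon_a\,\sigma^a,\qquad a=0,1. \tag{1}$$

Condition (1) says that $\sigma^a$ is stationary with energy $\epsilon_a$. By the Kac–Rice formula, the law of the landscape seen from a pair of such points is

$$\mathbb P(A)=\frac{\mathbb E_c[\mathcal D\,\mathbf 1_A]}{\mathbb E_c[\mathcal D]},\qquad \mathcal D=|\det\mathcal H^0\,\det\mathcal H^1|, \tag{2}$$

where $\mathcal H^a$ is the Riemannian Hessian at $\sigma^a$. This is the annealed protocol of [1], and we use it throughout. Ref. [1] argues with replicas that the quenched protocol gives the same profiles; we do not address that equivalence.

An event holds *with overwhelming probability* if its probability is at least $1-e^{-cN}$ for some $c>0$ and all large $N$. The quantity of interest is the barrier

$$\mathcal B_N=\inf_{\sigma(\cdot)}\ \max_{t\in[0,1]}\epsilon(\sigma(t)),$$

where the infimum runs over all continuous paths on the sphere from $\sigma^0$ to $\sigma^1$.

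***A two-dimensional effective landscape.*** Let $V_0=\mathrm{span}(\sigma^0,\sigma^1)$. For $m\in V_0$ write $u=|m|^2$ and $\bar\epsilon(m)=\mathbb E_c[\epsilon(m)]$. The function $\bar\epsilon$ is the form of degree $p$ on $V_0$ with least Frobenius norm among those satisfying (1). In particular it does not depend on $N$. With $q_a=m\cdot\sigma^a$, set

$$\kappa(m)=\frac p2\,\frac{q_0^{2p-2}+q_1^{2p-2}-2(q\,q_0q_1)^{p-1}}{1-q^{2p-2}},\qquad h^2(m)=\xi'(u)-\kappa(m)\ge0 .$$

As shown in Appendix A, $h(m)$ is the typical norm of the part of $\nabla\epsilon(m)$ orthogonal to $V_0$. Let $r=r(m)$ be the solution of

$$(r-u)\,\xi''(r)=\xi'(r)-\kappa(m),\qquad r\ge u. \tag{3}$$

The left side minus the right side equals $-h^2$ at $r=u$ and increases strictly to infinity. Hence $r(m)$ is unique, continuous, and homogeneous of degree two.

For $|m|\le1$ put $\rho=\min(r,1)$ and define

$$U(m)=\bar\epsilon(m)-W(m),\qquad W(m)=\sqrt{(\rho-u)\,(\xi'(\rho)-\kappa(m))}+\int_\rho^1\sqrt{\xi''(s)}\,ds. \tag{4}$$

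The configurations with projection $m$ on $V_0$ form a sphere, on which the energy is a mixed spherical model in an external field. The term $W(m)$ is the algorithmic threshold of that model [9–12].

For a unit vector $n\in V_0$, the *optimal profile* is the minimum of $U$ along the corresponding radius. Its maximum along the geodesic is the candidate barrier:

$$\epsilon_{\rm opt}(n)=\min_{0\le\lambda\le1}U(\lambda n),\qquad \boxed{\ \epsilon_\star=\max_{n\ \text{on the geodesic from }\sigma^0\text{ to }\sigma^1}\ \epsilon_{\rm opt}(n)\ } \tag{5}$$

Since $U(0)=\epsilon_{\rm th}$, we always have $\epsilon_\star\le\epsilon_{\rm th}$. For $m\neq0$ we also introduce the *depth*

$$d(m)=\epsilon_{\rm th}+\frac{(r-u)\sqrt{\xi''(r)}-\bar\epsilon(m)}{r^{p/2}} .$$

It depends only on the direction of $m$, it satisfies $d(\sigma^a)=\epsilon_{\rm th}-\epsilon_a$, and

$$U(m)=\epsilon_{\rm th}-r(m)^{p/2}\,d(m)\qquad\text{whenever } r(m)\le1. \tag{6}$$

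***The case $p=3$.*** Writing $m=\beta\sigma^0+\gamma\sigma^1$, the definitions give

$$\bar\epsilon=(\beta^3+3q\beta^2\gamma)\,\epsilon_0+(\gamma^3+3q\gamma^2\beta)\,\epsilon_1,\qquad h^2=\frac{3(1-q^2)^2}{1+q^2}\,\beta^2\gamma^2,\qquad r=u+\sqrt{\tfrac23}\;h .$$

Let $f=\sqrt{1-u}$ be the distance of a configuration from $V_0$. In the region $r\ge1$,

$$U=\bar\epsilon-f\sqrt{h^2+3uf^2+\tfrac32f^4}.$$

The deformation along $\mathbf v_{\rm Hess}$ in [1] gives $\bar\epsilon-fh$, which keeps only the first term under the square root. The other two terms come from the transverse Hessian and the transverse third derivatives.

***Results.*** The first theorem says that every path in the disc can be realized on the sphere, with energy given by $U$.

**Theorem 1.** *For every $\eta>0$, with overwhelming probability there is a continuous map $\Psi$ from the unit disc of $V_0$ to the sphere such that, for all $m$, the point $\Psi(m)$ has projection $m$ and*

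$$\epsilon(\Psi(m))\le U(m)+\eta .$$

*The map is built from a number of gradient evaluations that does not depend on $N$. Consequently, with overwhelming probability,*

$$\mathcal B_N\le\epsilon_\star+\eta .$$

*Moreover, $\epsilon_\star<\epsilon_{\rm th}$ if and only if $d>0$ along the whole geodesic.*

At a single $m$, the construction is a version of the two-phase message passing of Sellke [11], which builds on [9,10]. The additional step is to run it continuously and uniformly in $m$, under the law (2).

The matching lower bound involves one more explicit function. Let $\varphi_*=(\xi'')^{-1/2}$. For $0<\rho<1$, let $\varphi_\rho$ be the affine function that agrees with $\varphi_*$ at $\rho$ and at $1$. Set $\Gamma(1)=0$ and

$$\Gamma(\rho)=\frac12\int_\rho^1\Big(\xi''\varphi_\rho+\frac1{\varphi_\rho}-2\sqrt{\xi''}\Big)ds,\qquad \Lambda(d)=\min_{0<\rho\le1}\big[\rho^{p/2}d+\Gamma(\rho)\big]. \tag{7}$$

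The minimum is attained because $\Gamma$ diverges at $0$. Since $\Gamma(\rho)=O((1-\rho)^5)$ near $1$, we have $\Lambda(d)<d$ for every $d>0$.

Call a closed arc $I$ of the unit circle of $V_0$ a *valley* if it contains one of the points $\sigma^a$, the other is not in its interior, and $\epsilon_{\rm opt}\ge\epsilon_\star$ at both of its ends. Valleys always exist (Appendix B). Write $d_I=\max_I d$.

**Theorem 2.** *For every valley $I$ and every $\eta>0$, with overwhelming probability*

$$\mathcal B_N\ge\min\{\epsilon_\star,\ \epsilon_{\rm th}-\Lambda(d_I)\}-\eta .$$

*In particular, if some valley satisfies*

$$\epsilon_\star\le\epsilon_{\rm th}-\Lambda(d_I), \tag{8}$$

*then $|\mathcal B_N-\epsilon_\star|\le\eta$ with overwhelming probability.*

No restriction is placed on the paths in this theorem. When (8) holds and $\epsilon_\star>\max(\epsilon_0,\epsilon_1)$, the mountain pass theorem identifies $\epsilon_\star$ as the limiting energy of the saddle at which the two points become connected.

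When (8) fails, $\epsilon_\star$ is still the best barrier obtainable from local information. An *exploration* of length $k$ is a sequence of subspaces $V_l=V_{l-1}\oplus\mathbb Re_l$, $1\le l\le k$. Each unit vector $e_l\perp V_{l-1}$ is a measurable function of the restriction of $\nabla\epsilon$ to $V_{l-1}$ and of independent randomness. A gradient evaluation takes one step and a Hessian–vector product takes two. The definition therefore covers the elastic band and string methods.

**Theorem 3.** *For every $\eta>0$ there is $c>0$ such that, for any exploration of length $k\le cN$, with overwhelming probability every path from $\sigma^0$ to $\sigma^1$ on the unit sphere of $V_k$ reaches an energy of at least $\epsilon_\star-\eta$.*

This is a counterpart, for paths, of the optimality results for the algorithmic threshold in [10,12].

For $p=3$ the conditions above can be checked by hand. Write $g_a=\epsilon_{\rm th}-\epsilon_a$. The ground state has $g_a\simeq0.017$.

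**Corollary 4.** *Let $p=3$.*

1. *If $q\le1/3$ and $g_0,g_1\le0.018$, then $\epsilon_\star=\epsilon_{\rm th}$.*
2. *If $q\ge1/2$ and $(g_0^{1/3}+g_1^{1/3})^3>0.72\,(1-q)^4$, then $\epsilon_\star<\epsilon_{\rm th}$. For the energies $\epsilon_0=-1.167$, $\epsilon_1=-1.157$ used in [1], this covers every $q\ge1/2$.*
3. *For these two energies and every $q\in[0.55,0.70]$, condition (8) holds. Thus $\mathcal B_N\to\epsilon_\star$ in probability. In this range $\epsilon_\star\le\epsilon_{\rm th}-0.0016$.*

For example, at $q=0.55$ the true barrier lies between $10^{-4}$ and $7\cdot10^{-4}$ above $\epsilon_1$, whereas the threshold lies $2.3\cdot10^{-3}$ above it.

***Discussion.*** The above-threshold barriers found in [1] come from deforming the geodesic in a single direction. Once the transverse displacement is adapted at each point, a bounded number of gradients suffices to stay arbitrarily close to the threshold or below it. The minima in Corollary 4(2) are connected strictly below the threshold.

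The three theorems rest on one variational functional, Eq. (E1). Local methods reach its minimum over nonincreasing profiles. The lowest energy at fixed projection is given by its minimum over profiles that are also concave. The two minima coincide for $r\ge1$ and differ by at most $\Gamma(r)$ otherwise. Condition (8) ensures that this difference is too small to open a detour around the pass.

Outside (8) we do not determine the limit of $\mathcal B_N$. In particular, for nearly orthogonal minima we prove that the threshold is the optimal barrier for local constructions. Whether it is the true barrier remains open.

## References

[1] A. Pacco, G. Biroli, V. Ros, *Curvature-driven pathways interpolating between stationary points: the case of the pure spherical 3-spin model*, arXiv:2311.18411.

[2] A. Auffinger, G. Ben Arous, J. Černý, *Random matrices and complexity of spin glasses*, Comm. Pure Appl. Math. 66 (2013).

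[3] J. Kent-Dobias, *Very persistent random walkers reveal transitions in landscape topology*, arXiv:2505.16653.

[4] M. Badiei Khuzani, *Spectral gap bounds for Langevin dynamics in mixed spherical spin glasses*, arXiv:2609.15157.

[5] S. Franz, G. Parisi, *Recipes for metastable states in spin glasses*, J. Phys. I France 5 (1995).

[6] A. Cavagna, I. Giardina, G. Parisi, *Structure of metastable states in spin glasses by means of a three replica potential*, J. Phys. A 30 (1997).

[7] V. Ros, G. Biroli, C. Cammarota, *Complexity of energy barriers in mean-field glassy systems*, EPL 126 (2019); *Dynamical instantons and activated processes in mean-field glass models*, SciPost Phys. 10 (2021).

[8] T. Louis-Sarrola, V. Ros, P. Urbani, *Dynamical paths in high-dimensional landscapes via optimal control theory*, arXiv:2611.36284.

[9] E. Subag, *Following the ground states of full-RSB spherical spin glasses*, Comm. Pure Appl. Math. 74 (2021).

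[10] A. Montanari, *Optimization of the Sherrington–Kirkpatrick Hamiltonian*, arXiv:1812.10897; A. El Alaoui, A. Montanari, M. Sellke, *Optimization of mean-field spin glasses*, arXiv:2001.00904.

[11] M. Sellke, *Optimizing mean field spin glasses with external field*, arXiv:2105.03506.

[12] B. Huang, M. Sellke, *Tight Lipschitz hardness for optimizing mean field spin glasses*, Comm. Pure Appl. Math. 78 (2025); *Optimization algorithms for multi-species spherical spin glasses*, arXiv:2308.09672.

[13] E. Bolthausen, *An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model*, Comm. Math. Phys. 325 (2014).

[14] A. Jagannath, I. Tobasco, *Low temperature asymptotics in spherical mean field spin glasses*, arXiv:1602.00657.

[15] W.-K. Chen, A. Sen, *Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed p-spin models*, Comm. Math. Phys. 350 (2017).

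## Appendix A: Averages: the annealed and the conditioned law

Decompose $\mathrm{Sym}^p(\mathbb R^N)$ according to the number of factors in $V_0^\perp$. Condition (1) acts separately on the resulting independent blocks of $J$.

* **No such factor.** It prescribes the value and the derivative of a binary form of degree $p\ge3$ in two distinct directions. These are four independent conditions. Hence $\epsilon(m)=\bar\epsilon(m)$ plus a centred Gaussian form whose coefficients have variance $O(1/N)$.
* **One such factor.** It imposes $\langle J,\tau\otimes w\rangle=0$ for all $w\perp V_0$ and all $\tau$ in $\mathcal T=\mathrm{span}\{(\sigma^0)^{\otimes(p-1)},(\sigma^1)^{\otimes(p-1)}\}$.
* **Two or more such factors.** These blocks are unaffected.

Let $\Pi$ denote orthogonal projection. Inverting a $2\times2$ Gram matrix gives $\kappa(m)=\frac p2|\Pi_{\mathcal T}\,m^{\otimes(p-1)}|^2$. Therefore the components of $\nabla\epsilon(m)$ in $V_0^\perp$ are i.i.d. centred Gaussians of variance $h^2(m)/N$.

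**Lemma A.** *Uniformly in the event $A$, we have $\mathbb P(A)\le e^{o(N)}\,\mathbb P_c(A)^{1/2}$.*

*Proof.* By Cauchy–Schwarz it suffices to show that $\mathbb E_c[\mathcal D^2]\le e^{o(N)}\,\mathbb E_c[\mathcal D]^2$.

Let $t^a\in V_0$ be a unit vector orthogonal to $\sigma^a$. On $V_0^\perp\oplus\mathbb Rt^a$,

$$\mathcal H^a=\begin{pmatrix}A^a+\lambda_a& b^a\\ (b^a)^{T}&\mu^a\end{pmatrix},\qquad \lambda_a=p|\epsilon_a|>2\sqrt{\xi''(1)} .$$

For each $a$, the entries $A^a,b^a,\mu^a$ come from different blocks and are independent under $\mathbb P_c$. The matrix $A^a$ is a GOE matrix whose limiting spectrum is the semicircle law $\varrho$ of radius $2\sqrt{\xi''(1)}$. The scalar $\mu^a$ is Gaussian with bounded mean and variance. The vector $b^a$ has i.i.d. centred Gaussian entries of variance $\omega^2/N$. Here $\omega>0$, because the symmetrization of $(\sigma^a)^{\otimes(p-2)}\otimes t^a$ is not in $\mathcal T$.

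Put $\ell_a=\int\log(\lambda_a+x)\,\varrho(dx)$. With probability tending to one, the spectrum of $A^a+\lambda_a$ lies in a fixed compact subset of $(0,\infty)$, and its determinant is $e^{N\ell_a+o(N)}$. Condition on such an $A^a$, on $\mu^a$, and on the direction of $b^a$. The Schur complement $\mu^a-b^a\cdot(A^a+\lambda_a)^{-1}b^a$ is then affine in $|b^a|^2$, with slope bounded away from zero. The density of $|b^a|^2$ is $O(\sqrt N)$, so the Schur complement exceeds $1/N$ in modulus with probability tending to one. Hence $\mathbb E_c[\mathcal D]\ge e^{N(\ell_0+\ell_1)-o(N)}$.

For the upper bound let $F(x)=\log\max\{|x|,\lambda_a-2\sqrt{\xi''(1)}\}$. This function is Lipschitz, and $\log|\det\mathcal H^a|\le\mathrm{tr}\,F(\mathcal H^a)$. The map $J\mapsto\mathcal H^a$ is $O(N^{-1/2})$-Lipschitz in the Frobenius norm, so $\mathrm{tr}\,F(\mathcal H^a)$ is an $O(1)$-Lipschitz function of $J$. Its mean is $N\ell_a+o(N)$ by Wigner's law, since the last row and column have Frobenius norm $O(1)$ in expectation. Gaussian concentration gives $\mathbb E_c|\det\mathcal H^a|^4\le e^{4N\ell_a+o(N)}$. A second use of Cauchy–Schwarz gives $\mathbb E_c[\mathcal D^2]\le e^{2N(\ell_0+\ell_1)+o(N)}$. ∎

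An event with overwhelming probability under $\mathbb P_c$ thus has overwhelming probability under $\mathbb P$. From now on we work under $\mathbb P_c$.

## Appendix B: The effective landscape along the radii

**Lemma B.** *The infimum of $\max U$ over continuous paths from $\sigma^0$ to $\sigma^1$ in the unit disc equals $\epsilon_\star$. Moreover, $\epsilon_{\rm opt}(n)<\epsilon_{\rm th}$ if and only if $d(n)>0$, and*

$$\epsilon_{\rm th}-\epsilon_{\rm opt}(n)\le r(n)^{p/2}\max\{d(n),0\}. \tag{B1}$$

*Proof.* Fix a unit vector $n\in V_0$, and let $r=r(n)\ge1$ and $K(s)=\xi'(s)-\kappa(n)$. Define $w(s)=\sqrt{(s-1)K(s)}$ on $[1,r]$, and $w(s)=w(r)+\int_r^s\sqrt{\xi''}$ for $s\ge r$. By homogeneity, for any level $\ell$,

$$s^{p/2}\big[U(n/\sqrt s)-\ell\big]=F_\ell(s):=\bar\epsilon(n)-w(s)-\ell s^{p/2},\qquad s\ge1 .$$

Differentiating gives

$$F_\ell'(s)=\sqrt{\xi''(s)}\,\Big[\frac{\ell}{\epsilon_{\rm th}}-\frac{\zeta+\zeta^{-1}}2\Big],$$

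where $\zeta^2=(s-1)\xi''(s)/K(s)<1$ for $1<s<r$, and $\zeta=1$ for $s\ge r$. On $(1,r)$,

$$(\log\zeta^2)'=\frac{1-\zeta^2}{s-1}+\frac{\xi'''}{\xi''}>0 .$$

Thus the bracket in $F'_\ell$ is nondecreasing, and $\{F_\ell<0\}$ is an interval. For $\ell=\epsilon_{\rm th}$, the function $F_\ell$ is nonincreasing and equals $-r^{p/2}d(n)$ for $s\ge r$. This proves the criterion for $\epsilon_{\rm opt}(n)<\epsilon_{\rm th}$, as well as (B1).

*Upper bound.* We have $U(\lambda\sigma^a)=\epsilon_{\rm th}-\lambda^p(\epsilon_{\rm th}-\epsilon_a)$. Hence $\epsilon_a=\epsilon_{\rm opt}(\sigma^a)\le\epsilon_\star$. If $\epsilon_\star=\epsilon_{\rm th}$, the path made of the two radii has maximum $\epsilon_\star$.

Otherwise take $\ell\in(\epsilon_\star,\epsilon_{\rm th})$ and consider the sector spanned by the geodesic. In this sector the set $\{U<\ell\}$ is relatively open and meets every radius in a nonempty interval. Its components project onto disjoint open sets of directions that cover the geodesic, so there is only one component. It contains $\sigma^0$ and $\sigma^1$.

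*Lower bound.* A path through the origin reaches $\epsilon_{\rm th}\ge\epsilon_\star$. The directions of any other path cover either the geodesic or the complementary arc. It is therefore enough to find a direction with $\epsilon_{\rm opt}\ge\epsilon_\star$ on the complementary arc. That arc contains the antipodal image of the geodesic. For even $p$, we use that $U$ is even. For odd $p$, we have $d(-\sigma^0)<0$ and so $\epsilon_{\rm opt}(-\sigma^0)=\epsilon_{\rm th}$. ∎

The direction just found and a maximizer in (5) are the two ends of a valley.

## Appendix C: Statistics of the gradients in an explored subspace

We use sequential Gaussian conditioning, as in [13]. Fix an exploration of length $k$ and an orthonormal basis $e_{-1},e_0$ of $V_0$. For $x=\sum_ix_ie_i\in V_k$, let $m$ be its projection on $V_0$, and let $x_{<l}$ be its projection on $V_{l-1}$.

**Lemma C.** *There are random polynomial maps $Z:V_k\to\mathbb R^N$, $Y:V_k\to V_k$ and $R:V_k\to\mathbb R$ such that $Z(x)-\nabla\epsilon(x)\in V_l$ for $x\in V_l$ and, with $y_l(x)=e_l\cdot Z(x_{<l})$,*

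$$\epsilon(x)=\bar\epsilon(m)+\sum_{l=1}^kx_l\,y_l(x)+R(x),\qquad \Pi_{V_k}Z(x)=\sum_{l=1}^ky_l(x)\,e_l+Y(x). \tag{C1}$$

*For every $\delta>0$ there is $c>0$ such that, if $k\le cN$, with overwhelming probability*

$$|R(x)|\le\delta,\qquad |Y(x)|\le\delta,\qquad \big|Z(x)\cdot Z(x')-\xi'(x\cdot x')+\kappa(m)\big|\le\delta \tag{C2}$$

*for all $x,x'\in V_k$ of norm at most $2$ with the same projection $m$. Also, with overwhelming probability, $|\nabla\epsilon|\le C$ on the ball of radius $2$ in $\mathbb R^N$, where $C$ does not depend on $N$ or $\delta$.*

*Proof.* Knowing $\nabla\epsilon$ on $V_l$ is the same as knowing the projection of $J$ on the space $S_l$ of symmetric tensors with at most one factor in $V_l^\perp$. By induction, given the first $l-1$ steps, the projection of $J$ on $S_{l-1}^\perp$ is standard Gaussian. The newly revealed space $S_l\ominus S_{l-1}$ is the orthogonal sum of the spans of:

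(i) the symmetrizations of $\tau\otimes w$, where $w\perp V_l$ and $\tau$ is a monomial of degree $p-1$ in the basis of $V_l$ that contains $e_l$;

(ii) the monomials of degree $p$ in the basis of $V_l$ that contain $e_l$ at least twice.

Normalize the tensors $\tau$ in (i), and say that they have level $l$. At level $0$, let $\tau$ range over an orthonormal basis of $\mathrm{Sym}^{p-1}(V_0)\ominus\mathcal T$. For $\tau$ of level $l$, define $g_\tau\in\mathbb R^N$ by

$$g_\tau\cdot w=\sqrt{p/N}\;\langle J,\tau\otimes w\rangle\qquad\text{for } w\perp V_l,$$

and take the remaining coordinates $g_\tau\cdot e_i$, $i\le l$, to be independent auxiliary $\mathcal N(0,1/N)$ variables. The symmetrization of $\tau\otimes w$ has squared norm $|w|^2/p$. Hence, conditionally on the earlier levels, the vectors $g_\tau$ of level $l$ are i.i.d. $\mathcal N(0,\mathrm{Id}/N)$. The whole family is therefore i.i.d. Set

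$$Z(x)=\sqrt{p/2}\,\sum_\tau\langle x^{\otimes(p-1)},\tau\rangle\,g_\tau .$$

For $x\in V_l$ and $w\perp V_l$ this gives $Z(x)\cdot w=\nabla\epsilon(x)\cdot w$, as required.

Expand $\epsilon(x_{<l}+x_le_l)-\epsilon(x_{<l})$ in powers of $x_l$. The linear term is $x_ly_l(x)$, and the higher terms involve only the coefficients (ii). Summing over $l$ gives the first identity in (C1), where $R$ collects these higher terms and $\epsilon(m)-\bar\epsilon(m)$.

In $e_l\cdot Z(x)$, the terms of level less than $l$ add up to $y_l(x)$. All other terms of $\Pi_{V_k}Z(x)$ involve only auxiliary variables, and they define $Y$.

For the estimates we use a standard consequence of a net argument and Gaussian concentration. An orthogonal projection of a standard Gaussian tensor in $(\mathbb R^n)^{\otimes j}\otimes\mathbb R^{n'}$ has injective norm at most $C_j(\sqrt n+\sqrt{n'})+t$, with probability at least $1-e^{-t^2/2}$.

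In the coordinates $(x_i)$, the coefficient tensors of $\sqrt NR$, $\sqrt NY$ and $\sqrt NZ$ have such laws up to constant factors, whatever the exploration. The dimensions are $n=k+2$ and $n'=1,\ k+2,\ N$ respectively. For $c$ small this proves the first two bounds in (C2). It also shows that $Z$ has a bounded Lipschitz constant on the ball. The same estimate with $n=N$ bounds $\nabla\epsilon$.

For fixed coordinates, $Z(x)\cdot Z(x')$ is an average of $N$ i.i.d. subexponential variables with mean

$$\xi'(x\cdot x')-\tfrac p2\big\langle\Pi_{\mathcal T}x^{\otimes(p-1)},\Pi_{\mathcal T}x'^{\otimes(p-1)}\big\rangle .$$

Bernstein's inequality and a union bound over a net of cardinality $(C/\delta)^{2(k+2)}$ give the last bound in (C2), again for $c$ small. ∎

## Appendix D: The interpolating paths: proof of Theorem 1

By Lemma B it is enough to construct $\Psi$. Indeed, $\Psi(\sigma^a)=\sigma^a$, so $\Psi$ maps paths in the disc to admissible paths on the sphere. We choose $\theta>0$ small, then an integer $L$ large, and then $\delta$ small. We first work on the disc $\{u\le1-3\theta\}$, and write $K(s)=\xi'(s)-\kappa(m)$.

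**The sequence of radii.** Let $s_0=u+\theta$, so that $K(s_0)>0$. Let $r_\theta>s_0$ solve (3) with $u$ replaced by $s_0$. Put

$$\rho_\theta=\min(r_\theta,1-\theta)>s_0,\qquad \phi^2=\frac{\rho_\theta-s_0}{K(\rho_\theta)},\qquad M(s)=s_0+\phi^2K(s).$$

The map $M$ is increasing and strictly convex, and it fixes $\rho_\theta$. Also $M'(\rho_\theta)\le1$, because $\rho_\theta\le r_\theta$. Hence $s<M(s)<\rho_\theta$ on $[s_0,\rho_\theta)$. The iterates of $s_0$ increase to $\rho_\theta$, uniformly in $m$ by Dini's theorem.

Define $s_{j+1}=M(s_j)$ for $0\le j<L$. Then take $L$ equal steps from $s_L$ to $s_{2L}=1$. The $s_j$ are strictly increasing in $j$ and continuous in $m$. With $K_j=K(s_j)$ and $K_{-1}=0$, let

$$\Sigma(m)=\sum_{j=0}^{2L-1}\sqrt{(s_{j+1}-s_j)(K_j-K_{j-1})}.$$

The first $L$ terms add up to $\phi K_{L-1}$. By Cauchy–Schwarz, each term with $j>L$ is at least $\int_{s_{j-1}}^{s_j}\sqrt{\xi''}$. Therefore, uniformly in $m$,

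$$\Sigma(m)\ge\sqrt{(\rho_\theta-s_0)K(\rho_\theta)}+\int_{\rho_\theta}^1\sqrt{\xi''}-o_L(1).$$

The root of (3) is uniformly continuous in $(u,\kappa)$ on the compact set $\{0\le u\le1,\ 0\le\kappa\le\xi'(u)\}$. We can thus fix $\theta$ and $L$ so that $\Sigma\ge W-\eta/3$.

**The exploration.** Choose $e_1$ orthogonal to $V_0$ and to all the vectors $\nabla\epsilon(m)$, $m\in V_0$. Then repeat the following $2L$ times: enlarge the current space $V$ to $V+\mathrm{span}\,\nabla\epsilon(V)$, adding arbitrary directions if needed to make the dimension deterministic.

Since $\nabla\epsilon$ is a polynomial of degree $p-1$, both the length $k$ and the number of gradient evaluations are independent of $N$. The map $Z$ sends the space of each round into the space of the next.

We work on the event (C2). The choice of $e_1$ gives $y_1=0$. By (C1), $Z^\perp=\Pi_{V_1^\perp}Z$ then satisfies $|Z-Z^\perp|\le\delta$.

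**The recursion.** Set $x^0=m+\sqrt\theta\,e_1$ and

$$x^{j+1}=x^j-\phi_j\Delta_j,\qquad \Delta_j=Z^\perp(x^j)-Z^\perp(x^{j-1}),\qquad \phi_j=\sqrt{\frac{s_{j+1}-s_j}{K_j-K_{j-1}}},$$

with the convention $Z^\perp(x^{-1})=0$. For $j\le2L$, the point $x^j$ lies in $V_k$, has projection $m$, and is continuous in $m$. The coefficients $\phi_j$ are bounded, by compactness.

We claim that $x^i\cdot x^j=s_{\min(i,j)}+O(\delta)$, with constants depending on $\theta$ and $L$ but not on $m$ or $N$. This is exact for $i=j=0$. Suppose it holds for $i,j\le n$. Then (C2) gives $Z^\perp(x^i)\cdot Z^\perp(x^j)=K_{\min(i,j)}+O(\delta)$, and hence

$$\Delta_i\cdot\Delta_j=\mathbf 1_{i=j}\,(K_j-K_{j-1})+O(\delta),\qquad i,j\le n .$$

Since $\Delta_j\cdot x^0=0$, the claim follows for $i,j\le n+1$.

Let $x=x^{2L}$. We have $x=x^0-\sum_{j<2L}\phi_j\Delta_j$ and $Z^\perp(x)=\sum_{j\le2L}\Delta_j$. Using (C1) and (C2),

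$$\epsilon(x)=\bar\epsilon(m)+x\cdot Z^\perp(x)+O(\delta)=\bar\epsilon(m)-\Sigma(m)+O(\delta).$$

The vector $v(m)=x-m$ satisfies $|v|^2=1-u+O(\delta)>0$. Define

$$\Psi(m)=m+\sqrt{1-u}\;\frac{v(m)}{|v(m)|}.$$

By the gradient bound, $\epsilon(\Psi(m))\le U(m)+2\eta/3$ when $\delta$ is small.

On the annulus $u>1-3\theta$, use the same formula with $v$ evaluated at the radial projection $m'$ of $m$ onto the inner circle. Then $\Psi$ is continuous on the whole disc, and $|\Psi(m)-\Psi(m')|=O(\sqrt\theta)$. By the gradient bound and the uniform continuity of $U$, the additional error is at most $\eta/3$, provided $\theta$ was chosen small enough. ∎

## Appendix E: Lower bounds: proofs of Theorems 2 and 3

For $u<1$ and a positive function $\varphi$ on $[u,1]$, set

$$\mathcal P_m(\varphi)=\frac12\Big[h^2(m)\,\varphi(u)+\int_u^1\Big(\xi''\varphi+\frac1\varphi\Big)ds\Big]. \tag{E1}$$

Substituting (3) shows that $\mathcal P_m(\varphi^m)=W(m)$ for the nonincreasing function

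$$\varphi^m(s)=\begin{cases}\sqrt{(1-u)/(\xi'(1)-\kappa(m))}&\text{if } r\ge1,\\[2pt] \varphi_*(\max(s,r))&\text{if } r<1.\end{cases}$$

At $m=0$ the first term of (E1) is read as zero.

### 1. Arbitrary paths

Constraining two overlaps to bound a barrier is the idea behind the three-replica potential of [6]. Our rigorous input is the following ground-state formula ([14, Theorem 1.3 and Eq. (1.2.3)]; see also [15]).

*For a spherical model with covariance $N\tilde\xi$, where $\tilde\xi(t)=\sum_{j\ge2}\beta_j^2t^j$ is a polynomial, and with external field $\tilde h\geq 0$, the maximal energy per site converges to*

$$\min_{\tilde\varphi}\ \frac12\Big[\tilde h^2\tilde\varphi(0)+\int_0^1\Big(\tilde\xi''\tilde\varphi+\frac1{\tilde\varphi}\Big)dt\Big],$$

*where $\tilde\varphi$ ranges over the continuous, nonnegative, nonincreasing, concave functions on $[0,1]$.*

**The energy at fixed projection.** Fix $m\ne0$ with $f^2=1-u>0$, and let $\hat v$ range over the unit sphere of $V_0^\perp$. By Appendix A, $\epsilon(m+f\hat v)-\epsilon(m)$ is the sum of two independent centred fields:

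* a mixed model with $\tilde\xi(t)=\xi(u+f^2t)-\xi(u)-\xi'(u)f^2t$;
* a linear field whose norm converges to $\tilde h=fh(m)$.

By rotation invariance the linear field can be taken in a fixed direction, so the formula applies. The substitution $\tilde\varphi(t)=f^{-2}\varphi(u+f^2t)$ turns its functional into $\mathcal P_m(\varphi)$.

If $r\ge1$, the constant $\varphi^m$ is admissible and gives $W(m)$. If $r<1$, take $\varphi=\varphi_*(r)$ on $[u,r]$ and $\varphi=\varphi_r$ on $[r,1]$. This function is concave and nonincreasing, and it gives $W(m)+\Gamma(r)$. By symmetry of the fields and Gaussian concentration, with overwhelming probability

$$\min\{\epsilon(x):|x|=1,\ \Pi_{V_0}x=m\}\ge U(m)-\Gamma(\min(r,1))-\eta . \tag{E2}$$

For $u=1$ this follows directly from Appendix A. The sets of configurations with projections $m$ and $m'$ are within Hausdorff distance $O(|m-m'|^{1/2})$. A finite net and the gradient bound therefore make (E2) uniform on any compact subset of the disc that avoids the origin.

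**Convexity of $\Gamma$.** Write $\varphi_\rho(s)=\varphi_*(1)+\varsigma(\rho)(1-s)$, where

$$\varsigma(\rho)=-\int_0^1\varphi_*'\big(1-t(1-\rho)\big)\,dt .$$

Since $\varphi_*''$ is positive and decreasing, so is $-\varsigma'$. The integrand in (7) vanishes at $s=\rho$, so

$$-\Gamma'(\rho)=-\frac{\varsigma'(\rho)}2\int_\rho^1(1-s)\big(\xi''-\varphi_\rho^{-2}\big)\,ds .$$

This integrand is nonnegative, because the chord $\varphi_\rho$ lies above $\varphi_*$. It also decreases with $\rho$. Hence $-\Gamma'$ is decreasing, and $\Gamma$ is convex.

**A cut around the valley.** Let $\rho_0$ attain the minimum defining $\Lambda(d_I)$, and let $\ell=\min\{\epsilon_\star,\epsilon_{\rm th}-\Lambda(d_I)\}$. Consider the set of points of the disc with direction in $I$ and $r\ge\rho_0$.

Since $r(\sigma^a)=1$, the projection of any admissible path has one endpoint in this set. The direction of its other endpoint is not in the interior of $I$. The projection therefore contains a point $m$ of one of the following three types. We check that $U(m)-\Gamma(\min(r,1))\ge\ell$ in each case.

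* **The direction of $m$ is in $I$, and $r=\rho_0$.** By (6), $U-\Gamma(\rho_0)\ge\epsilon_{\rm th}-\Lambda(d_I)$.
* **The direction $n$ of $m$ is an end of $I$, and $r\ge1$.** Then $U\ge\epsilon_{\rm opt}(n)\ge\epsilon_\star$.
* **The direction $n$ of $m$ is an end of $I$, and $\rho_0\le r\le1$.** Put $d_+=\max\{d(n),0\}$. By (6),
$$U-\Gamma(r)\ge\epsilon_{\rm th}-\big[r^{p/2}d_++\Gamma(r)\big].$$
The bracket is convex in $r$, so it is largest at $r=\rho_0$ or at $r=1$. At $\rho_0$ it is at most $\Lambda(d_I)$, since $d_+\le d_I$. At $1$ it equals $d_+$. The radius in direction $n$ contains a point with $r=1$, so (6) gives $d_+\le\epsilon_{\rm th}-\epsilon_{\rm opt}(n)\le\epsilon_{\rm th}-\epsilon_\star$.

The points of these three types form a deterministic compact set that avoids the origin. By (E2), with overwhelming probability every path reaches energy at least $\ell-\eta$. Together with Theorem 1, this proves Theorem 2. ∎

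### 2. Paths in an explored subspace

Work on the event (C2). Let $x\in V_k$ be a unit vector with projection $m$. We show that $\epsilon(x)\ge U(m)-C\sqrt\delta$. This is immediate from (C1) if $u=1$, so assume $u<1$.

Put $s_0=u$ and $s_n=u+\sum_{l=1}^nx_l^2$. For $l\le n$ we have $y_l(x_{<n})=y_l(x)$. Applying (C1) and (C2) at $x_{<n}$ gives

$$\sum_{l=1}^ny_l(x)^2\le\big(|Z(x_{<n})|+\delta\big)^2\le\xi'(s_{n-1})-\kappa(m)+C\delta,\qquad 1\le n\le k .$$

Let $\varphi=\min(\varphi^m,\delta^{-1/2})$. This function is nonincreasing, and $\mathcal P_m(\varphi)\le W(m)+\sqrt\delta/2$. Summation by parts and the monotonicity of $\varphi$ give

$$\sum_l\varphi(s_{l-1})\,y_l^2\le\varphi(u)\,(h^2+C\delta)+\int_u^1\xi''\varphi,\qquad \sum_l\frac{x_l^2}{\varphi(s_{l-1})}\le\int_u^1\frac1\varphi .$$

Since $2|x_ly_l|\le\varphi(s_{l-1})y_l^2+x_l^2/\varphi(s_{l-1})$, we obtain $|\sum_lx_ly_l|\le W(m)+C\sqrt\delta$. The claimed bound follows from (C1). Projecting a path onto the disc and applying Lemma B proves Theorem 3. ∎

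## Appendix F: Resulting barriers for $p=3$: proof of Corollary 4

Parametrize directions by $m=\beta\sigma^0+\gamma\sigma^1$ with $\beta+\gamma=1$. Put

$$z=\beta\gamma,\qquad \alpha=3q-1,\qquad \chi=(1-q^2)\sqrt{\frac2{1+q^2}},\qquad \nu=2(1-q)-\chi\ge0 .$$

Then $u=1-2(1-q)z$ and $r=u+\chi|z|$. The quantities $\chi$, $\nu$ and $\nu/(1-q)$ all decrease with $q$. Using $\epsilon_{\rm th}=-2/\sqrt3$, the function $D(\beta)=r^{3/2}d(m)$ equals $G-Q$, where

$$G=g_0\beta^2(1+\alpha\gamma)+g_1\gamma^2(1+\alpha\beta),\qquad Q=\frac{(1-\sqrt r)(1+\sqrt r+r-3u)}{\sqrt3}.$$

**Part 1.** Take $\beta=1/2$ and $q\le1/3$. Then $G\le0.009$. Since $1-r=\nu/4$, we have $1-\sqrt r\ge0.0177$. Also

$$1+\sqrt r+r-3u\ge1+2r-3u=\frac{1-q+\chi}2\ge0.929 .$$

Thus $Q>0.0094>G$, and Lemma B gives $\epsilon_\star=\epsilon_{\rm th}$.

**Part 2.** Let $q\ge1/2$ and $\beta\in[0,1]$. Then $1-r=\nu z\le0.0129$ and $\nu\le0.103(1-q)$. The second factor of $Q$ lies between $(6(1-q)-2\nu)z$ and $6(1-q)z$. Hence

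$$1.67\,(1-q)\,\nu z^2\le Q\le Pz^2,\qquad P:=1.74\,(1-q)\,\nu . \tag{F1}$$

Moreover,

$$\nu=\frac{2(1-q)^3}{(1+q^2)\,\big(2+\chi/(1-q)\big)}\le0.411\,(1-q)^3,$$

so $P\le0.72(1-q)^4$. Since $\alpha\ge0$, Hölder's inequality gives

$$G\ge g_0\beta^2+g_1\gamma^2\ge(g_0^{1/3}+g_1^{1/3})^3z^2 .$$

Under the stated condition, $D>0$ on $[0,1]$.

For the energies of [1], $g_0=0.012299\ldots$ and $g_1=0.002299\ldots$. Then $(g_0^{1/3}+g_1^{1/3})^3>0.047$, while $0.72(1-q)^4\le0.045$.

**Part 3.** Take these energies and $q\in[0.55,0.70]$. Let $\beta_*\in[0,1]$ attain the maximum in (5), and let $I$ be the arc $-1/2\le\beta\le\beta_*$.

*The height of the pass.* On $[0,1]$ we have $D\ge D^-:=G-Pz^2$, and $D^-$ is nondecreasing in $q$. At $q=0.55$ we have $P\le0.028$. Therefore

$$D^-\ge0.002299-0.00311\beta-0.0084\beta^2+0.0495\beta^3-0.028\beta^4>0.0016 .$$

The minimum of this quartic on $[0,1]$ is about $0.00166$, attained near $\beta=0.24$. Since $r\le1$ for these $\beta$, Eq. (6) gives $\epsilon_\star\le\epsilon_{\rm th}-0.0016$.

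*The depth on $[0,\beta_*]$.* We have $D^-(\beta_*)\le\epsilon_{\rm th}-\epsilon_\star\le g_1$. The quartic $D^--g_1$ has a negative leading coefficient, vanishes at $0$ with negative slope, and is positive at $1$. It therefore has a root below $0$, a root above $1$, and exactly one root in $(0,1)$. It follows that $D^-\le g_1$ on $[0,\beta_*]$. By (F1), $D\le g_1+0.00012$ there. Since $r^{3/2}\ge0.98$, we get $d\le0.0025$.

*The depth on $[-1/2,0]$.* Write $\beta=-b$. Here $r-1\le2(u-1)$, which gives $3u-1-\sqrt r-r\ge(\sqrt r-1)^2/2$. Also $\chi\ge0.59$ and

$$r\ge1+1.19\,b(1+b)\ge(1+0.595\,b)^2 .$$

Consequently

$$Q\ge\frac{(\sqrt r-1)^3}{2\sqrt3}\ge0.06\,b^3 .$$

Since $1/2\le\alpha\le1.1$,

$$G\le g_0b^2(2.1+1.1\,b)+g_1\big(1+3(1-q)b\big).$$

Finally, $r^{3/2}\ge1+3(1-q)b+0.88\,b\ge1+1.78\,b$. Combining these bounds,

$$D\le g_1r^{3/2}+b\,(-0.002+0.026\,b-0.046\,b^2)\le g_1r^{3/2}+0.0017\,b .$$

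Hence $d\le g_1+0.0017\,b/(1+1.78\,b)\le0.0028$.

At $b=1/2$ we have $\sqrt r\ge1.375$, so $Q>0.015$, while $G<0.013$. Thus $d<0$ and $\epsilon_{\rm opt}=\epsilon_{\rm th}$ at this end. We conclude that $I$ is a valley with $d_I\le0.0028$.

*The criterion.* For $p=3$ the integral in (7) is

$$\Gamma(t^2)=\frac{\sqrt3}2\Big[\frac{(1+t)^2(1-t^3)}{6t}+t(1+t)\log\frac1t-\frac43(1-t^3)\Big].$$

At $t=3/4$ this is less than $0.00018$. Therefore

$$\Lambda(d_I)\le\tfrac{27}{64}\cdot0.0028+0.00018<0.0014<\epsilon_{\rm th}-\epsilon_\star,$$

which is (8). ∎

For the example after Corollary 4, take $q=0.55$ and $\beta=0.2$. Then $u=0.856$, and $D\le0.00173$ by (F1). Applying (B1) to $n=m/\sqrt u$ gives $\epsilon_{\rm th}-\epsilon_\star\le D/u^{3/2}<0.00219$. Together with Part 3, this yields $10^{-4}<\epsilon_\star-\epsilon_1<7\cdot10^{-4}$.
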